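# The gate cost of designed quantum data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang et al. showed that uniformly random input states suppress the quantum neural tangent kernel, and proposed designed datasets as a remedy. We determine how far their spectral guarantees can be improved for a ring of $N$ qubits with $D$ independent random weight-$S$ Pauli rotations at zero angles, measured in an evenly weighted sum of $Z$ operators. We take $m$ samples, $S=\Theta(\log m)$, $D=m^{\Theta(1)}$ and $S^{13}\le N\le \mathrm{poly}(m)$. For the qubit embedding of uniform inputs and for Haar product states, the two ends of the spectrum have different gate thresholds, and we compute both. For the qubit embedding with $S=2\log_2 m$, the least eigenvalue has the right order with $(1+\varepsilon)m$ gates. Yet the condition number remains a power of $m$ until $D\approx m^{1.74}$, and is $O(\log^2m)$ for larger exponents. We also bound the expected least eigenvalue for every dataset chosen independently of the gates. When $S$ divides $N$ and there are at least $2Sm$ gate types, a dataset of cat states reaches this bound within a factor $O(S^2)$ using $2Sm$ gates.

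## I. Introduction

Variational quantum algorithms are a leading proposal for machine learning on near-term devices [1]. Near its initial point, the training of a quantum neural network (QNN) is governed by the quantum neural tangent kernel (QNTK) [2]. The least eigenvalue of this kernel sets the speed of gradient flow, while the largest one limits the step size. Existing theories describe circuits whose parameter count is comparable to the dimension of their Lie algebra [3], wide circuits with small light cones [4], and departures from the kernel picture [5].

The input states matter as much as the circuit. Zhang, Liu, Liu, Jiang, Hsieh and Tao [6] showed that states drawn from a 2-design make the QNTK exponentially small. They then bounded the kernel from both sides for designed data, such as the qubit embedding. They summarize their conditions as $\tilde O(\ln m)$ qubits per gate and $\tilde O(m\ln^2m)$ gates for $m$ samples, and they ask for sharper parameter thresholds. How many gates does designed data really need, and how large can any design make the kernel?

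In this paper, we answer both questions for the ring architecture of Ref. [6] at zero initialization, in the regime of Assumption 1 below. A near-linear gate count is in general not enough. A weight-$S$ Pauli coefficient of a product state is a product of $S$ random numbers, so its variance is carried by rare values. A short circuit misses these values and has a small kernel. A longer circuit meets values so large that a few samples dominate the kernel. We locate both transitions and find the exponent of the condition number between them. We then prove a ceiling for all data independent of the gates, and construct entangled data that nearly attain it with a near-linear number of gates.

Several ingredients have precedents. The first transition is of the kind known for sums of random exponentials [7] and for importance sampling [8]. For matrices with independent heavy-tailed entries, large entries create the top eigenvalues [9], while the Bai–Yin lower edge survives [10]. For tensor features, extreme eigenvalues and subspace embeddings have been analyzed at fixed order [11, 12], and bulk spectra at growing order [13, 14]. Recent quantum results concern double descent of quantum kernels [15] and kernel fluctuations in quantum signal processing [16]. Here the entries are dependent and the tensor order grows like $\log m$. Our main external tool is the universality theorem of Brailovskaya and van Handel [17].

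## II. Theoretical results

### A. Background of the QNTK at zero initialization

We place $N$ qubits on a ring and call a set of $S$ consecutive qubits a *window*. The gate alphabet has $q$ letters. It is $\{X,Y\}$ for $q=2$ and $\{X,Y,Z\}$ for $q=3$. A *gate type* $h=(W,P)$ is a window $W$ with a string $P$ of such letters on it, so there are $M=Nq^S$ types. The generators $H_1,\dots,H_D$ are independent uniform types, drawn independently of the input states $\rho_1,\dots,\rho_m$. The predictions are

$$z_a(\theta)=\mathrm{Tr}[OV(\theta)\rho_aV(\theta)^\dagger],\qquad V(\theta)=\prod_{d=D}^{1}e^{-i\theta_dH_d/2},\qquad O=\sum_{k=1}^No_kZ_k\neq0 .$$

The QNTK at $\theta=0$ is the $m\times m$ matrix

$$K=\frac1DJ^TJ,\qquad J_{da}=\frac{\partial z_a}{\partial\theta_d}(0)=-\frac i2\mathrm{Tr}\big([O,H_d]\rho_a\big).$$

We write $\lambda_{\min}$ and $\lambda_{\max}$ for its extreme eigenvalues, and $\kappa=\lambda_{\max}/\lambda_{\min}$. Let $\sigma_W^2=\sum_{k\in W}o_k^2$, and let $\sigma^2$ be its average over windows. We also set

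$$n=\min(D,M),\qquad n_0=M(1-e^{-D/M}).$$

The number $n_0$ lies in $[(1-1/e)n,\,n]$ and is the typical number of distinct types in the circuit.

**Assumption 1.** We let $S\to\infty$ with $S^{13}\le N\le2^{O(S)}$, $m=2^{(\mu+o(1))S}$ and $D=2^{(\delta+o(1))S}$ for constants $\mu,\delta>0$. The ratio $D/M$ has a limit in $[0,\infty]$. Every window satisfies $\sigma_W^2\le B\sigma^2$ for a constant $B$. For some $\xi=o(1)$, all but $\xi N$ windows are *regular*, meaning that $|\sigma_W/\sigma-1|\le\xi$ and $\max_{k\in W}|o_k|\le\xi\sigma$.

This covers polynomial datasets with $S=\Theta(\log N)$. It allows $O=\sum_kZ_k$ and, with high probability, the Gaussian coefficients in the experiments of Ref. [6]. Throughout, "with high probability" (w.h.p.) means with probability tending to one, and $c$ denotes positive constants independent of $S$.

In *product data*, all qubits of all samples are independent pure states whose Bloch vector $s$ is uniform on the unit sphere of $\mathbb R^q$. For $q=2$ this is the qubit embedding of Lemma 2 in Ref. [6]. For $q=3$ it is the Haar product ensemble, an instance of their Lemma 1. In both cases the mean diagonal entry of $K$ is

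$$\bar\lambda=\frac2q\,\sigma^2q^{-S}.$$

For $q=2$, Ref. [6] places the spectrum between constant multiples of $\Delta_S2^{-S}$ and $\|O\|^22^{-S}$. Here $\Delta_S$ is the minimum of $(g\cdot o)^2$ over nonzero $g\in\{0,\pm1\}^N$ with at most $S$ nonzero entries. Up to logarithms, the hypotheses are $2^SN\gtrsim m^2$ and $D\gtrsim m\|O\|^4/\Delta_S^2$.

The last factor is large. The $2^S$ subset sums of the coefficients in a window lie in an interval of length $\|O\|$, so $\Delta_S\le\|O\|^2/(2^S-1)^2$. At $S=2\log_2m$, the formal guarantee therefore asks for $D\gtrsim m^9$.

### B. Spectrum of the QNTK with product data

Our thresholds depend on one convex function, $\Lambda(p)=\log_2\mathbb E(qs_1^2)^p$. Explicitly,

$$\Lambda(p)=p+\log_2\frac{\Gamma(p+\frac12)}{\sqrt\pi\,\Gamma(p+1)}\quad(q=2),\qquad \Lambda(p)=\log_2\frac{3^p}{2p+1}\quad(q=3).$$

Define

$$\delta_0=\Lambda'(1),\qquad \delta_1=\min_{p>1}\frac{\mu+\Lambda(p)}{p-1},\qquad \beta=\min_{p\ge1}\frac{\mu+\delta+\Lambda(p)}{p}-\delta. \tag{1}$$

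Since $\Lambda(1)=0$ and $\Lambda(p)-p\log_2q\to-\infty$, both minima are attained and are smaller than $\log_2q$. Convexity gives $\delta_0<\delta_1$, and $\beta$ has the sign of $\delta_1-\delta$. The value of $2^{\delta_0}$ is $e/2$ for $q=2$ and $3e^{-2/3}$ for $q=3$.

**Theorem 1 (Least eigenvalue).** *Consider product data under Assumption 1, and fix $\varepsilon\in(0,1)$.*

*(a) If $\delta>\delta_0$ and $m\le(1-\varepsilon)n_0$, then $\lambda_{\min}\ge c\bar\lambda$ w.h.p. If also $D=o(M)$ and $m/D\to\gamma$, then $\lambda_{\min}/\bar\lambda\to(1-\sqrt\gamma)^2$ in probability.*

*(b) If $\delta<\delta_0$, then $\lambda_{\min}\le2^{-cS}\bar\lambda$ w.h.p. If $m\ge(1+\varepsilon)n_0$, then $K$ is singular w.h.p.*

Theorem 1 removes $\Delta_S$, which vanishes for $O=\sum_kZ_k$. It also replaces the locality condition $q^SN\gtrsim m^2$ by one that is linear in $m$, with the best constant.

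The remaining condition is entropic, since $\delta_0=\log_2q-\mathbb E\,H(s_1^2,\dots,s_q^2)$ for the Shannon entropy $H$. The same kind of entropy of squared Pauli coefficients is used to measure nonstabilizerness [18].

**Theorem 2 (Largest eigenvalue).** *Consider product data under Assumption 1, and fix $\varepsilon\in(0,1)$. The following hold w.h.p.*

*(a) If $\delta_0\le\delta<\delta_1$, then $\lambda_{\max}\ge2^{(\beta-o(1))S}\bar\lambda$, where $\beta>0$.*

*(b) If $\delta_0<\delta<\delta_1$ and $m\le(1-\varepsilon)n_0$, then $\kappa=2^{(\beta+o(1))S}$.*

*(c) If $\delta>\delta_1$ and $m\le(1-\varepsilon)n_0$, then $c\bar\lambda\le\lambda_{\min}\le\lambda_{\max}\le O(S^2)\bar\lambda$.*

Suppose $M\ge2m$. The two theorems then show that the number of gates needed to keep the whole spectrum at the scale $\bar\lambda$ is

$$D_*=\max\big(m,\,2^{\delta_1S}\big),$$

up to a factor $m^{o(1)}$. Below this exponent, some eigenvalue differs from $\bar\lambda$ by at least a power of $m$.

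For the qubit embedding with $S=2\log_2m$, we get $D_*\approx m^{1.74}$. If also $N=m^{o(1)}$, then $\|O\|^2\le m^{o(1)}\sigma^2$, so the upper bound $\lambda_{\max}\lesssim\|O\|^22^{-S}$ fails below this exponent. The formal lemmas of Ref. [6] are consistent with this. Their gate requirement cannot, however, be lowered to $\tilde O(m\ln^2m)$.

### C. Spectrum of the QNTK with optimally designed data

We next let the designer choose any states.

**Theorem 3 (Ceiling and its attainment).**

*(a) For any $N>S$ and any input states independent of the gates,*

$$\mathbb E\,\lambda_{\min}\le S\sigma^2(2/q)^S .$$

*(b) Suppose Assumption 1 holds, $S$ divides $N$, and $\min(D,M)\ge2Sm$. There is a distribution of pure states, with centered and uncorrelated nonidentity Pauli coefficients, whose independent samples satisfy w.h.p.*

$$\frac cS\,\sigma^2(2/q)^S\le\lambda_{\min}\le\lambda_{\max}\le O(S^2)\,\sigma^2(2/q)^S .$$

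The states in (b) are built as follows. Tile the ring by $N/S$ windows, and prepare on each tile

$$\frac{|w\rangle^{\otimes S}+e^{i\varphi}|{-w}\rangle^{\otimes S}}{\sqrt2} \tag{2}$$

with an independent uniform phase $\varphi$. The Bloch vector is $w=(0,0,1)$ for $q=2$ and $w=(1,1,1)/\sqrt3$ for $q=3$. Then apply an independent uniform element of $\{I,X,Y,Z\}$ to each qubit.

Cat states are known to give the related cost $(3/2)^S$ in shadow tomography [19]. Our choice of axis spreads their Pauli weight evenly over the gate types, which removes the rare values behind Theorems 1 and 2. The ensemble belongs to the class in Proposition 1 of Ref. [6]. Up to powers of $S$, it enlarges the kernel of product data by $2^S$, and part (a) shows that no design gains more.

### D. Convergence limits for training QNNs

The condition number also constrains the actual nonlinear training. Given labels $y$, let $r(t)=z(\theta(t))-y$ and $\mathcal L(t)=\|r(t)\|^2/2m$. Gradient descent starts at $\theta(0)=0$ and uses a constant learning rate $\eta$.

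**Proposition 1.** *For any fixed circuit, input states, $\eta$ and number of steps $T$,*

$$\sup_{y\ne z(0)}\frac{\mathcal L(T)}{\mathcal L(0)}\ge\Big(\frac{\kappa-1}{\kappa+1}\Big)^{2T},$$

*where the right side is $1$ if $K$ is singular. The supremum may be restricted to any neighborhood of $z(0)$.*

A learning rate that halves the loss for all labels thus needs $T\ge(\kappa-1)/6$ steps. For the qubit embedding with $S=2\log_2m$ and $2m\le D\le m^{1+o(1)}$, this is at least $m^{0.54}$ steps w.h.p. All proofs are in the Supplemental Material.

## III. Numerical values of the thresholds

The table lists rounded values of the one-dimensional minima in Eq. (1). No simulation is involved. The last row uses the fact that $\delta_1\le\mu$ exactly when $\mu\ge\min_{p>2}\Lambda(p)/(p-2)$.

| | Qubit embedding ($q=2$) | Haar product states ($q=3$) |
|---|---|---|
| Threshold $2^{\delta_0S}$ for $\lambda_{\min}$ | $1.36^S$ | $1.54^S$ |
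| $D_*$ at $S=2\log_qm$ | $m^{1.74}$ | $m^{1.66}$ |
| $\kappa$ at $S=2\log_qm$ and $D=2m$ | $m^{0.55}$ | $m^{0.49}$ |
| Largest $S/\log_qm$ with $D_*=m$ | $1.07$ | $1.11$ |

For $m=N^a$, the locality condition of Ref. [6] requires $S\ge(2-1/a-o(1))\log_qm$. Once $a\ge1.2$, this lies outside the range in which a near-linear number of gates is enough.

## IV. Discussion

The variances of the Pauli coefficients set the mean size of the QNTK, while their higher moments decide how many random gates are needed to reach it. Product data pay a superlinear gate cost unless the locality is kept small. The cat-state data avoid that cost and have nearly the largest possible kernel.

Our spectral results concern $\theta=0$. We do not prove convergence for labels of constant size, and we make no claim about generalization. The condition $N\ge S^{13}$ supplies many independent blocks of qubits and has not been optimized. It would be interesting to treat gates that act on most of the ring, and to find the thresholds for the finite local-depth states simulated in Ref. [6].

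# Supplemental Material

## Appendix A: Technical lemmas

### 1. Lemmas about random matrices

**Lemma S1 (Known results).**

(a) *Chernoff bound [20].* Let $Y$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $L$. If $x\ge6\|\mathbb EY\|$, then $\Pr(\|Y\|\ge x)\le d\,2^{-x/L}$.

(b) *Bernstein bound [20].* Let $Y$ be a sum of independent centered $d_1\times d_2$ matrices of norm at most $L$. Put $v=\max(\|\mathbb EYY^T\|,\|\mathbb EY^TY\|)$ and $d=d_1+d_2$. Then $\mathbb E\|Y\|=O(\sqrt{v\log d}+L\log d)$.

(c) *Gaussian matrices [21].* For $k\ge m$, a standard Gaussian $m\times k$ matrix has least singular value at least $\sqrt k-\sqrt m-t$ with probability at least $1-2e^{-t^2/2}$.

(d) *Spectrum universality [17].* Let $X$ be a fixed self-adjoint $d\times d$ matrix plus a sum of independent centered self-adjoint matrices of norm at most $L$. Let $G$ be Gaussian with the same mean and covariance. Put
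$$v=\|\mathbb E(X-\mathbb EX)^2\|,\qquad v_*=\sup_{\|x\|=\|y\|=1}\mathbb E|\langle x,(X-\mathbb EX)y\rangle|^2 .$$
With probability at least $1-de^{-t}$, the spectra of $X$ and $G$ are within Hausdorff distance $O\big(\sqrt{v_*t}+(Lvt^2)^{1/3}+Lt\big)$.

(e) *Marchenko–Pastur law [22].* Let $y_1,\dots,y_m\in\mathbb R^k$ be i.i.d. and centered, with covariance $I+o(1)$ in operator norm and $m/k\to\gamma\in(0,1)$. Suppose $\mathrm{Var}(y_1^TTy_1)=o(k^2)$ uniformly over $\|T\|\le1$. Then the spectral distribution of $(y_a\cdot y_b/k)_{ab}$ converges to the Marchenko–Pastur law, whose support is $[(1-\sqrt\gamma)^2,(1+\sqrt\gamma)^2]$.

The next lemma controls the lower edge for rows with independent blocks, even when some blocks are very large. The bulk spectrum of such models was studied in Ref. [13].

**Lemma S2.** *Let $S\to\infty$, $\tau=S^{-9}$ and $2^{cS}\le m\le k\le n\le D\le2^{O(S)}$. Let $U$ have $m$ i.i.d. rows, each distributed as a vector $u=(v_1,\dots,v_R)\in\mathbb R^D$ with independent centered blocks $v_i$. Suppose that $C=\mathbb Euu^T$ has $\mathrm{Tr}\,C=O(1)$ and $\|C\|=O(S^2/n)$, and that*

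$$\mathbb E\big[v_i\mathbf 1\{\|v_i\|^2>\tau\}\big]=0,\qquad \sum_i\mathbb E\big[\|v_i\|^2\mathbf 1\{\|v_i\|^2>\tau\}\big]\le2^{-cS}. \tag{S1}$$

*(a) If $C$ has $k$ eigenvalues at least $\vartheta\geq0$, then $\lambda_{\min}(UU^T)\ge\vartheta(\sqrt k-\sqrt m)^2-o(1)$ w.h.p.*

*(b) If $n=D$, $\|DC-I\|_F^2=o(D)$ and $m/D\to\gamma\in(0,1)$, then the spectral distribution of $UU^T$ converges in probability to the law in Lemma S1(e).*

*Proof.* The idea is to resample the large blocks and to project out the few directions they span.

Put $\zeta=2^{-cS/2}$ and $\pi_i=\Pr(\|v_i\|^2>\tau)$, so that $\sum_i\pi_i\le\zeta^2/\tau$. Generate block $i$ of row $a$ as

$$(1-b_{ai})v^\circ_{ai}+b_{ai}v'_{ai},$$

with all variables independent. Here $b_{ai}$ is Bernoulli with mean $\pi_i$. The vectors $v^\circ_{ai}$ and $v'_{ai}$ have the law of $v_i$ conditioned on $\|v_i\|^2\le\tau$ and on its complement, respectively.

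Thus $U=U^\circ-U^\sharp+U'$, where the three matrices have blocks $v^\circ_{ai}$, $b_{ai}v^\circ_{ai}$ and $b_{ai}v'_{ai}$. The blocks $v^\circ_{ai}$ are centered by Eq. (S1), and $U'$ is independent of $U^\circ$.

Let $C^\circ$ be the row covariance of $U^\circ$. Let $E$ be block diagonal with blocks $\mathbb E[v_iv_i^T\mathbf 1\{\|v_i\|^2>\tau\}]$. Block $i$ of $C^\circ$ is block $i$ of $C-E$ divided by $1-\pi_i$. Hence

$$C-E\preceq C^\circ\preceq(1+o(1))C,\qquad \mathrm{Tr}\,E\le\zeta^2. \tag{S2}$$

Lemma S1(b) applies to $U^\sharp$ with $L=\sqrt\tau$ and

$$v\le\max\Big(\tau\sum_i\pi_i,\ m\|C^\circ\|\max_i\pi_i\Big)=O(S^2\zeta^2/\tau).$$

So $\|U^\sharp\|=o(1)$ w.h.p. By Markov's inequality, w.h.p. at most $m\zeta$ of the $b_{ai}$ are nonzero, and then $\mathrm{rank}\,U'\le m\zeta$.

(a) Condition on such a $U'$, and intersect three subspaces of $\mathbb R^D$:

- the span of the top $k$ eigenvectors of $C$;
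- the span of the eigenvectors of $E$ with eigenvalue at most $\zeta/n$;
- the kernel of $U'$.

The last two have codimension at most $n\zeta$, so the intersection has dimension $k'\ge k-2n\zeta$. If $k'<m$, then $\vartheta(\sqrt k-\sqrt m)^2\le2\vartheta n\zeta=o(1)$ and there is nothing to prove.

Otherwise, let the columns of $\Pi$ be an orthonormal basis of the intersection, and set $Y=U^\circ\Pi$. By Eq. (S2), the rows of $Y$ have covariance at least $(\vartheta-\zeta/n)I$. Let $Y_G$ have independent centered Gaussian rows with the same covariance. Lemma S1(c) gives w.h.p.

$$\lambda_{\min}(Y_GY_G^T)\ge(\vartheta-\zeta/n)_+\big(\sqrt{k'}-\sqrt m-S\big)_+^2\ge\vartheta(\sqrt k-\sqrt m)^2-o(1). \tag{S3}$$

The last step uses $\vartheta k=O(1)$, $\vartheta=O(S^2/n)$ and $k\le n$.

We transfer this bound to $Y$ through the matrix

$$X=\begin{pmatrix}I_m&Y\\Y^T&-I_{k'}\end{pmatrix}.$$

By the singular value decomposition, its positive eigenvalues are $\sqrt{1+\lambda}$ for the eigenvalues $\lambda$ of $YY^T$. Its other eigenvalues are at most $-1$.

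Each block $v^\circ_{ai}$ contributes one independent summand to $X$. Lemma S1(d) therefore applies with $L=\sqrt\tau$, with $v\le\max(\mathrm{Tr}\,C^\circ,m\|C^\circ\|)=O(S^2)$, and with $v_*\le4\|C^\circ\|$. Taking $t$ to be a large multiple of $S$ gives Hausdorff distance $O(S^{-1/6})$ w.h.p. So the least positive eigenvalues of $X$ and of its Gaussian counterpart differ by $o(1)$.

The right side of Eq. (S3) is bounded, so it also bounds $\lambda_{\min}(YY^T)$ from below up to $o(1)$. Finally, $U\Pi=Y-U^\sharp\Pi$ and $UU^T\succeq U\Pi\Pi^TU^T$. This proves (a).

(b) By Eq. (S2) and the hypothesis on $C$, there is a fixed subspace of dimension $(1-o(1))D$ on which $DC^\circ$ compresses to $I+o(1)$. Let $\Pi$ now be an orthonormal basis of this subspace, and set $Y=U^\circ\Pi$.

For a row $u^\circ$ of $U^\circ$ and a symmetric $T$ with $\|T\|\le1$, independence and centering of the blocks give

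$$\mathrm{Var}(u^{\circ T}Tu^\circ)\le\sum_i\mathbb E\|v_i^\circ\|^4+2\,\mathrm{Tr}(TC^\circ TC^\circ)\le(\tau+2\|C^\circ\|)\,\mathrm{Tr}\,C^\circ=o(1).$$

So Lemma S1(e) applies to the rows of $\sqrt D\,Y$. The matrices $U$ and $U^\circ$ differ in $o(m)$ rows w.h.p., and $\Pi$ omits $o(m)$ dimensions. Hence $UU^T-YY^T$ has rank $o(m)$, which does not affect the limiting distribution. ∎

### 2. Lemmas about the Jacobian

For a type $h=(W,P)$, write $A_h=\mathrm{Tr}[P\rho]$ and $j(\rho,h)=-\frac i2\mathrm{Tr}([O,P]\rho)$. Let $\mathsf e$ be the antisymmetric $q\times q$ matrix with $(\mathsf es)_X=s_Y$, $(\mathsf es)_Y=-s_X$ and, for $q=3$, $(\mathsf es)_Z=0$. From $[Z,X]=2iY$ and $[Z,Y]=-2iX$ we get

$$\big(j(\rho,(W,P))\big)_P=L_W\big(A_{(W,P)}\big)_P,\qquad L_W=\sum_{k\in W}o_k\mathsf e_k, \tag{S4}$$

where $\mathsf e_k$ acts on factor $k$ of $(\mathbb R^q)^{\otimes W}$. Define

$$\Phi=\frac q{2\sigma^2}\bigoplus_WL_WL_W^T .$$

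The $\mathsf e_k$ commute. Hence block $W$ of $\Phi$ has eigenvalues $\frac q{2\sigma^2}(\sum_{k\in W}g_ko_k)^2$, where each $g_k$ ranges over $\{\pm1\}$ for $q=2$ and over $\{0,\pm1\}$ for $q=3$. Its diagonal entries are $\frac q{2\sigma^2}\sum_{k\in W:P_k\ne Z}o_k^2$. Under Assumption 1, this gives $\|\Phi\|\le2BS$ and $\Phi_{hh}\le2B$.

**Lemma S3.** *For product data under Assumption 1, let $F(\rho,h)=j(\rho,h)/\sqrt{\bar\lambda}$. Then:*

*(a) $\mathbb E_\rho F(\rho,h)F(\rho,h')=\Phi_{hh'}$.*

*(b) For every product sample $\rho$ and every $W$, $\mathbb E_PF(\rho,(W,P))^2\le2B$.*

*(c) For every $h$ and $p\ge1/2$, $\mathbb E_\rho|F(\rho,h)|^{2p}\le(2BS)^p2^{S\Lambda(p)}$.*

*Proof.* The coefficient vector on $W$ is $\bigotimes_{k\in W}s^{(k)}$, where $s^{(k)}$ is the Bloch vector of qubit $k$. So $\mathbb EA_hA_{h'}=q^{-S}\mathbf 1\{h=h'\}$, and Eq. (S4) gives (a).

Since $\mathsf es\perp s$, the $S$ terms of $L_W\bigotimes_ks^{(k)}$ are orthogonal. Their sum has squared norm at most $\sigma_W^2$, which gives (b).

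Finally, $j(\rho,h)$ is a sum of terms $\pm o_kA_{h'}$, at most one for each $k\in W$. Each coefficient satisfies $\mathbb E(q^SA_{h'}^2)^p=2^{S\Lambda(p)}$. Minkowski's inequality and $(\sum_{k\in W}|o_k|)^2\le BS\sigma^2$ give (c). ∎

**Lemma S4.** *Under Assumption 1, let $C=(\Phi_{H_dH_{d'}}/D)_{d,d'}$. The following hold w.h.p.*

*(a) $\mathrm{Tr}\,C\le2B$ and $\|C\|=O(S^2/n)$.*

*(b) If $D=o(M)$, then $\|DC-I\|_F^2=o(D)$.*

*(c) The circuit has $(1+o(1))n_0$ distinct types. For each fixed $\varepsilon>0$, at least $(1-\varepsilon)n_0$ eigenvalues of $C$ are at least $c/n$.*

*The same holds if the gates are drawn from a subfamily of windows of which a $1-o(1)$ fraction is regular, with $M$ counting the types of that subfamily.*

*Proof.* (a) Write $C=\Xi\Phi\Xi^T/D$, where row $d$ of $\Xi$ is the indicator of $H_d$. The matrix $\Xi^T\Xi$ is diagonal and lists the multiplicities of the types. These are all $O(D/M+S)$ w.h.p., by the scalar Chernoff bound and a union bound. The bounds on $\Phi$ now give (a).

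(b) The formula for $\Phi_{hh}$ and regularity give $\mathbb E_h(\Phi_{hh}-1)^2=o(1)$. For uniform $g$ we have $\mathbb E(\sum g_ko_k)^4\le3(2\sigma_W^2/q)^2$, so $\mathrm{Tr}\,\Phi^2\le3B^2M$. Therefore

$$\mathbb E\|DC-I\|_F^2\le o(D)+3B^2D^2/M=o(D),$$

and Markov's inequality applies.

(c) The number of distinct types has mean $(1+o(1))n_0$. It is a sum of negatively correlated indicators, so its variance is at most its mean. If $D/M\to0$, the eigenvalue claim follows from (b).

If $D/M$ has a finite positive limit, let $\mathcal T$ be the set of types that occur. If $D/M\to\infty$, let $\mathcal T$ be the set of types that occur at least $D/2M$ times; by Chebyshev's inequality, each type then belongs to $\mathcal T$ with probability $1-o(1)$. In both cases $|\mathcal T|=(1+o(1))n_0$ w.h.p., and $\Xi^T\Xi/D\succeq(c/n)\mathbf 1_{\mathcal T}$.

The nonzero eigenvalues of $C$ are those of $\Phi^{1/2}\Xi^T\Xi\Phi^{1/2}/D$. They therefore dominate those of $(c/n)\Phi_{\mathcal T}$, where $\Phi_{\mathcal T}$ is the principal submatrix on $\mathcal T$.

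Fix $x>0$. The central limit theorem for $\sum g_ko_k$ in regular windows shows that $\Phi$ has at most $(x+o(1))M$ eigenvalues below $x^2$. By interlacing, so does $\Phi_{\mathcal T}$. Since $n_0/M$ is bounded below, a small constant $x$ proves (c).

None of these arguments uses the arrangement of the windows, so they also apply to a subfamily. ∎

## Appendix B: Spectral analysis of the kernel

For product data, let $U$ have rows $u_a=(F(\rho_a,H_d)/\sqrt D)_d$, so that $K=\bar\lambda\,UU^T$. Given the gates, the rows are i.i.d. with the covariance $C$ of Lemma S4.

### 1. Proof of Theorem 1

(a) Cut the ring into $R=S^{10}$ arcs whose lengths differ by at most one. Call a gate *crossing* if its window is not contained in an arc. The fraction of crossing windows is at most $RS/N\le S^{-2}$.

Let $\tilde U$ be $U$ with the crossing columns set to zero, and let $\tilde C$ be its row covariance. Then $UU^T\succeq\tilde U\tilde U^T$. W.h.p. there are $o(D)$ crossing gates, of $o(n)$ distinct types. Since $C$ is block diagonal over windows, passing to $\tilde C$ deletes blocks of total rank $o(n)$. So the conclusions of Lemma S4 about $C$ also hold for $\tilde C$.

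Given the gates, a row of $\tilde U$ has independent blocks $v_i$, one for each arc. Negating the Bloch vector of every $S$-th qubit of an arc preserves the data distribution. Each window in the arc contains exactly one of these qubits, so the operation negates $v_i$. Thus $v_i$ is symmetric, and the first condition in Eq. (S1) holds.

For the second condition, fix $x>0$ with $\delta-x>\delta_0$. Split $\|v_i\|^2=f_i+\ell_i$, where $f_i$ collects the terms $F^2/D\le2^{-xS}$ and $\ell_i$ the others. According to whether $\ell_i$ or $f_i$ is larger,

$$\|v_i\|^2\mathbf 1\{\|v_i\|^2>\tau\}\le2\ell_i+2f_i\mathbf 1\{f_i>\tau/2\}.$$

We average both terms over the state and the gates. Given the state, $f_i$ is a sum of independent terms in $[0,2^{-xS}]$. Its mean is at most $4B/R\le\tau/12$ for large $S$, by Lemma S3(b). Lemma S1(a) and $f_i\le D$ give

$$\sum_i\mathbb E\big[f_i\mathbf 1\{f_i>\tau/2\}\big]\le RD\,2^{-\tau2^{xS}/2}.$$

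For $p>1$, Lemma S3(c) gives

$$\sum_i\mathbb E\ell_i\le\mathbb E\big[F^2\mathbf 1\{F^2>D2^{-xS}\}\big]\le2^{S[\Lambda(p)-(p-1)(\delta-x)+o(1)]}.$$

The exponent is negative for $p$ close to one, because $\Lambda(1)=0$ and $\Lambda'(1)<\delta-x$. By Markov's inequality, Eq. (S1) holds w.h.p. over the gates.

Now apply Lemma S2(a) to $\tilde U$, with $k=\lfloor(1-\varepsilon/2)n_0\rfloor$ and $\vartheta=c/n$. Since $m\le(1-\varepsilon)n_0$ and $n_0\ge(1-1/e)n$, we obtain $\lambda_{\min}\ge c\bar\lambda$.

If $D=o(M)$, Lemma S4(b) allows $k=(1-o(1))D$ and $\vartheta=(1-o(1))/D$. This gives $\lambda_{\min}/\bar\lambda\ge(1-\sqrt\gamma)^2-o(1)$.

For $\gamma>0$, the reverse inequality follows from Lemma S2(b), since $UU^T-\tilde U\tilde U^T$ has rank $o(m)$. For $\gamma=0$, the variable $K_{11}/\bar\lambda$ is nonnegative, has mean one, and is at least $1-o(1)$ w.h.p. It therefore tends to one in probability, and $\lambda_{\min}\le K_{11}$.

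(b) For $p\in[1/2,1)$, subadditivity of $t\mapsto t^p$ and Lemma S3(c) give

$$\mathbb E(K_{11}/\bar\lambda)^p\le D^{1-p}\,\mathbb E|F|^{2p}\le2^{S[\Lambda(p)+(1-p)\delta+o(1)]}.$$

If $\delta<\Lambda'(1)$, the exponent is negative for $p$ close to one. Markov's inequality then gives $\lambda_{\min}\le K_{11}\le2^{-cS}\bar\lambda$ w.h.p.

The rank of $K$ is at most the number of distinct types, so Lemma S4(c) gives the claim about singularity. ∎

### 2. Proof of Theorem 2

(a) We find one large entry of the Jacobian. Fix $t\in(\delta,\delta+\beta)$, so that $\Lambda'(1)<t<\log_2q$, and let

$$I(t)=\sup_{p\ge1}\,\big(pt-\Lambda(p)\big).$$

Because $t>\Lambda'(1)$, this is the full Legendre transform of $\Lambda$. It is finite and continuous near $t$. Equation (1) gives $p(\delta+\beta)-\Lambda(p)\le\mu+\delta$ for all $p\ge1$, and hence

$$I(t)\le\mu+\delta-(\delta+\beta-t)<\mu+\delta. \tag{S5}$$

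Let $\omega_h=\Pr_\rho(F(\rho,h)^2\ge2^{tS})$ and $\omega=\mathbb E_h\omega_h$. Lemma S3(c) and Markov's inequality give $\max_h\omega_h\le2^{-S(I(t)-o(1))}$.

For a matching lower bound, take a regular window and let $k$ maximize $|o_k|$ in it. Then $o_k^2\ge\sigma^2/2S$. Consider the types on regular windows with $P_k\ne Z$. For large $S$, these make up at least half of all types.

Write $j=j_1+j_2$, where $j_1$ is the term containing $o_k$ in Eq. (S4). The terms $j_1$ and $j_2$ use different coordinates of $s^{(k)}$. Reflecting the coordinate used by $j_1$ negates $j_1$, fixes $j_2$ and preserves the distribution. Since $\max|j_2\pm j_1|\ge|j_1|$, we have

$$\omega_h\ge\tfrac12\Pr\big(j_1^2/\bar\lambda\ge2^{tS}\big).$$

The variable $j_1^2/\bar\lambda$ is at least $1/2S$ times a product of $S$ independent copies of $qs_1^2$. Cramér's theorem therefore gives $\omega\ge2^{-S(I(t)+o(1))}$.

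Let $\mathcal N$ count the pairs $(a,d)$ with $F(\rho_a,H_d)^2\ge2^{tS}$. By Eq. (S5), $\mathbb E\mathcal N=mD\omega\to\infty$. Two of these events are independent unless they share a sample or a gate index.

For every product sample $\rho$, Lemma S3(b) and $t>\delta$ give

$$\Pr_h\big(F(\rho,h)^2\ge2^{tS}\big)\le2B\,2^{-tS}\le1/D$$

for large $S$. So two distinct events that share a sample have joint probability at most $\omega/D$. Two that share a gate index have joint probability at most $\omega\max_h\omega_h$. Thus

$$\frac{\mathrm{Var}\,\mathcal N}{(\mathbb E\mathcal N)^2}\le\frac2{mD\omega}+\frac{\max_h\omega_h}{D\omega}\to0 .$$

W.h.p. some pair is counted, and then $\lambda_{\max}\ge\max_aK_{aa}\ge\bar\lambda\,2^{tS}/D$. Letting $t$ increase to $\delta+\beta$ proves (a).

(b, c) Let $p$ attain the minimum defining $\beta$, and set

$$\Theta=2BS\,\big(SmD\,2^{S\Lambda(p)}\big)^{1/p}=D\,2^{(\beta+o(1))S}.$$

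By Lemma S3(c) and a union bound, all $F(\rho_a,H_d)^2$ are at most $\Theta$ with probability at least $1-1/S$.

Given $\rho_a$, the sum $\sum_d\min(F(\rho_a,H_d)^2/D,1)$ has independent terms in $[0,1]$ and mean at most $2B$. By Lemma S1(a) and a union bound, it is $O(S)$ for all $a$ w.h.p. Together, these facts give $\|u_a\|^2\le L$ for all $a$, where $L=O(S)\max(1,\Theta/D)$.

Condition on the gates and apply Lemma S1(a) to $\sum_au_au_a^T\mathbf 1\{\|u_a\|^2\le L\}$. Using Lemma S4(a) and $m\le n$, we get w.h.p.

$$\lambda_{\max}/\bar\lambda=O(m\|C\|+SL)=O(S^2)\max(1,\Theta/D). \tag{S6}$$

Theorem 1(a) gives $\lambda_{\min}\ge c\bar\lambda$, and Markov's inequality gives $\lambda_{\min}\le K_{11}\le S\bar\lambda$ w.h.p. If $\delta<\delta_1$, then $\beta>0$, and Eq. (S6) with part (a) proves (b). If $\delta>\delta_1$, then $\beta<0$, and Eq. (S6) proves (c). ∎

### 3. Proof of Theorem 3

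(a) Let $\rho_W$ be the reduced state on $W$, and let $O_W=\sum_{k\in W}o_kZ_k$. Then

$$j(\rho,(W,P))=\mathrm{Tr}\big(P\cdot\tfrac i2[O_W,\rho_W]\big).$$

Parseval's identity over all Pauli strings on $W$ gives

$$\sum_Pj(\rho,(W,P))^2\le2^S\big\|\tfrac12[O_W,\rho_W]\big\|_F^2\le2^S\|O_W\|^2\le2^SS\sigma_W^2 .$$

Averaging over types gives $\mathbb E\lambda_{\min}\le\mathbb EK_{11}\le S\sigma^2(2/q)^S$.

(b) The $S$ tilings of the ring partition the set of windows. Choose one in which at most a fraction $\xi$ of the tiles is irregular, and use the states of Eq. (2).

The random Pauli operators multiply each nonidentity Pauli coefficient by a centered sign. The signs of distinct strings are uncorrelated, so the coefficients are centered and uncorrelated.

Every letter $Q$ of the alphabet has $\langle\pm w|Q|\pm w\rangle=\pm\sqrt{1-2/q}$ and $|\langle w|Q|{-w}\rangle|^2=2/q$. For a type $h$ on a tile, we therefore have

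$$\pm A_h=(2/q)^{S/2}\cos(\varphi+\varphi_h)+b,\qquad b=\tfrac{1+(-1)^S}2(1-2/q)^{S/2},$$

for a fixed phase $\varphi_h$. All these coefficients have the same variance $\alpha=\frac12(2/q)^S+b^2$, which is at most $(2/q)^S$.

Any other window meets two tiles in proper subsets. Before the random Pauli operators, the reduced state on each subset is an equal mixture of the all-$w$ and all-$(-w)$ product states. So on such a window $A_h^2\le(1-2/q)^S\le\alpha$.

In all cases $A_h^2\le8\alpha$. Put $\lambda'=2\sigma^2\alpha/q$ and $F=j/\sqrt{\lambda'}$. By Eq. (S4), we always have $F^2\le12BS$. The covariance of $F$ is at most $\Phi$ in the semidefinite order, and it equals $\Phi$ on the tiles.

For the upper bound, we repeat the derivation of Eq. (S6) with $L=12BS$. This gives $\lambda_{\max}=O(S^2)\lambda'$ w.h.p.

For the lower bound, keep only the gates on tiles. There are $D'=(1+o(1))D/S$ of them w.h.p., and given $D'$ they are independent and uniform on $M/S$ types. Let $\hat U$ have entries $F(\rho_a,H_d)/\sqrt{D'}$ for these gates. Then

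$$K\succeq\lambda'\frac{D'}D\,\hat U\hat U^T .$$

Divide the $N/S\ge S^{12}$ tiles into $S^{11}$ groups of nearly equal size. W.h.p. each group receives at most $3D'/S^{11}$ gates. A row of $\hat U$ then has independent centered blocks of squared norm at most $36BS^{-10}\le\tau$, so Eq. (S1) holds trivially.

For this subfamily, the value of $n_0$ is at least $(1-1/e-o(1))n/S$, whereas $m\le n/2S$. So $m$ is at most $0.8$ times that value. Lemmas S4 and S2(a) give $\lambda_{\min}(\hat U\hat U^T)\ge c$ w.h.p. Hence $\lambda_{\min}\ge c\lambda'/S$. ∎

## Appendix C: Proof of Proposition 1

The update is $\theta(t+1)=\theta(t)-\frac\eta mJ(\theta(t))r(t)$, where $J(\theta)$ is the Jacobian at $\theta$. The predictions are smooth in $\theta$. For fixed $T$ and $r(0)\to0$, induction on $t$ gives $\theta(t)=O(\|r(0)\|)$ and

$$r(T)=(I-\eta_0K)^{T}r(0)+O(\|r(0)\|^2),\qquad\eta_0=\eta D/m,$$

where the exponent $T$ denotes a power.

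For every $\eta_0$, one of $|1-\eta_0\lambda_{\min}|$ and $|1-\eta_0\lambda_{\max}|$ is at least $(\kappa-1)/(\kappa+1)$. If $K$ is singular, the first equals one. Choose labels for which $r(0)$ tends to zero along the corresponding eigenvector. Then $\mathcal L(T)/\mathcal L(0)$ converges to at least the claimed value. ∎
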